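\documentclass[a4paper]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title[An optimal neural filter for randomly coupled diffusions]{An asymptotically optimal neural filter for randomly coupled diffusions at every coupling strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A neural filter, constructed offline and evaluated in $O(d^2)$ operations, is shown to be asymptotically Bayes optimal for a class of fully interacting nonlinear diffusions in dimension $d$. The drift is $A\varphi(x)$, where $A$ is a random matrix with independent entries and zero diagonal, and $\varphi$ is smooth and periodic. A function of each coordinate is observed in white noise, and the initial state is uniformly distributed and known. The coupling strength, the signal-to-noise ratio and the horizon are arbitrary. Apart from the matrix $A$, the weights of the network do not depend on $d$. The network approximates the conditional mean of the observed function with arbitrarily small error per coordinate. Networks of the same kind drive a sampler whose Kullback--Leibler divergence from the full posterior is at most $\varepsilon d$. The limit of the optimal error is identified through a scalar filtering problem. The proof rests on a conservation law, by which the algorithm certifies its own optimality.
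\end{abstract}

\maketitle

\section{Introduction}

Particle filters typically need a sample size that is exponential in the state dimension \cite{Snyder}. The available remedies use structure that limits the interaction between coordinates, such as locality together with weak coupling \cite{RvH}, or approximation by tensor products \cite{MF}. Filters of Kalman type are cheap, but in nonlinear models they do not in general converge to the optimal filter.

B{\aa}gmark, Andersson, Larsson and Rydin \cite{BALR} move the work offline. Neural networks are fitted once, by least squares on simulated data, and are then evaluated on new observations. For exact regressions in a fixed dimension they prove convergence of order one in the time step. They test the method on a ten-dimensional diffusion with drift $C\tanh(x)$, where $C$ is a dense random matrix; see also \cite{BR}. Two questions remain. Can a filter that is prepared offline be nearly optimal at polynomial cost when all coordinates interact strongly? And what is the optimal error in such a model, where no reference solution can be computed?

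For random couplings there is a natural candidate. Without observations, one coordinate of a large random network behaves like a scalar diffusion in a Gaussian field \cite{SCS,BAG}. Approximate message passing \cite{BM,Rangan,Manoel} makes a similar reduction for inference. However, it need not be optimal. Already in generalized linear models there are parameter ranges where its error is strictly larger than the Bayes error, and where no efficient optimal algorithm is known \cite{Barbier}. Formulas for the mutual information are known for layered models with independent matrices \cite{CX}, but they do not close this gap. For hidden trajectories of random networks, the optimal error has been calculated for linear dynamics \cite{Bravi} and, by the nonrigorous replica method, for a kinetic Ising model \cite{BO}.

We answer both questions for drifts of the form used in \cite{BALR}, with a periodic nonlinearity in place of $\tanh$. For these systems, started from a known state, the gap between message passing and the optimal filter never occurs.

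\subsection{Problem formulation}
The state and the observations take values in $\R^d$ and satisfy
\begin{equation}\label{eq:model}
 \mathrm dS_t=A\varphi(S_t)\dd t+\mathrm dB_t,\qquad
 \mathrm dY_t=h(S_t)\dd t+\mathrm dV_t,\qquad Y_0=0.
\end{equation}
The scalar functions $\varphi$ and $h$ act coordinatewise, and $h(x)=x$ is allowed. Their amplitudes set the coupling strength and the signal-to-noise ratio. The information at time $t$ is $\Y_t=\sigma(A,S_0,Y_s:s\le t)$, and the optimal error per coordinate is
\[
 m_d(t)=\frac1d\,\E\big\|h(S_t)-\E[h(S_t)\mid\Y_t]\big\|^2 .
\]
Theorem~\ref{thm:main} shows that $m_d(T)$ converges to the error $m(T)$ of a scalar filtering problem. It also shows that one network, the same for all $d$, comes within $\varepsilon$ of this error, and that the posterior can be sampled with Kullback--Leibler error at most $\varepsilon d$. Both algorithms cost $O(d^2)$ operations, the order of a single evaluation of the drift. No smallness, locality or log-concavity is assumed.

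The proof uses message passing twice. An estimate of $h(S_T)$ gives an upper bound for $m_d(T)$. Because \eqref{eq:model} is stationary modulo the period, an estimate of the \emph{first} noise increment gives a \emph{lower} bound for $m_d(T)$. A conservation law shows that the two bounds coincide.

The lower bound combines Duncan's formula \cite{Duncan} with the chain rule. It is related to the connection between Shannon and Fisher information found by Mayer-Wolf and Zakai \cite{MZ}. The conservation law is proved by translating a critical point of a potential, an idea from the theory of spatially coupled codes and measurements \cite{KRU,DJM,Yedla}. There the coupling is designed in order to remove a computational gap. Here time supplies the coupling and the initial state acts as the seed. Message passing has been used to compute the drift of a posterior sampler in \cite{MW}.

Section~\ref{sec:main} defines the networks and the scalar problem and derives the main theorem from four auxiliary results. The longer proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:disc} discusses the scope of the theorem.

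\section{The message passing filter and main results}\label{sec:main}

\subsection{Notation}
Euclidean and $L^2$ inner products and norms are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We identify integral operators with their kernels, so that for operators these symbols refer to the Hilbert--Schmidt structure. The operator norm is $\|\cdot\|_{\rm op}$, and inequalities between operators are inequalities between quadratic forms. Mutual information is denoted by $I$. Constants $C$ never depend on $d$.

We use two standard facts about positive trace class operators. Weak convergence together with convergence of the traces implies convergence in trace norm. Convergence in trace norm implies Hilbert--Schmidt convergence of the square roots, so that centered Gaussian variables with these covariances can be coupled to converge in mean square.

\subsection{Setting}
The following assumptions hold throughout.
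\begin{enumerate}[(i)]
\item The functions $\varphi,h\colon\R\to\R$ are smooth, and $\varphi$ and $h'$ have period one. We put $c=h(1)-h(0)$.
\item The variables $J_{ij}$ are independent, identically distributed and sub-Gaussian, with mean zero and variance one. We have $A_{ij}=J_{ij}/\sqrt d$ for $i\ne j$, and $A_{ii}=0$.
\item The initial state $S_0$ is uniform on $[0,1)^d$, the processes $B$ and $V$ are standard Brownian motions, and $J,S_0,B,V$ are independent.
\end{enumerate}
Other periods and scalar noise intensities reduce to this case by scaling. By (ii), every exponential moment of $\|A\|_{\rm op}$ is bounded uniformly in $d$.

The drift has zero divergence, so the uniform law on $\R^d/\mathbb Z^d$ is invariant for every $A$. Hence, for $s\ge0$ and $n=\lfloor S_s\rfloor\in\mathbb Z^d$,
\begin{equation}\label{eq:stat}
 \big(A,\ S_{s+t}-n,\ Y_{s+t}-Y_s-cnt,\ B_{s+t}-B_s\big)_{t\ge0}
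 \quad\text{has the law of}\quad (A,S_t,Y_t,B_t)_{t\ge0}.
\end{equation}
Given $A$ and $S_s-n$, the shifted process is independent of the past. This leads to a lower bound for the optimal error, to which any estimator of the noise can be applied.

\begin{lemma}\label{lem:dual}
The function $m_d$ is nondecreasing. For $0<a\le T$ and every square integrable, $\Y_T$-measurable vector $G$,
\[
 m_d(T)\ge\frac1d\,\E\Big[\frac2a\langle G,B_a\rangle-\|G\|^2\Big].
\]
\end{lemma}

\begin{proof}
By \eqref{eq:stat}, revealing $S_{[0,a]}$ reduces the optimal error at time $T$ to $m_d(T-a)$. This proves monotonicity. Duncan's formula \cite{Duncan} says that the information between a square integrable signal and its observation in independent white noise is half the integrated filtering error. Thus
\begin{equation}\label{eq:duncan}
 I_d(T):=I(S_{[0,T]};Y_{[0,T]}\mid A,S_0)=\frac d2\int_0^Tm_d(t)\dd t .
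\end{equation}
The chain rule and \eqref{eq:stat} give $I_d(T)=I(S_{[0,a]};Y_{[0,T]}\mid A,S_0)+I_d(T-a)$. Since $B_a$ is a function of $A$ and $S_{[0,a]}$,
\[
 \frac{ad}2\,m_d(T)\ge I_d(T)-I_d(T-a)\ge
 \E\KL\big(\mathrm{Law}(B_a\mid\Y_T)\,\big\|\,\mathcal N(0,a\,\mathrm{Id})\big).
\]
The variational formula for relative entropy, tested with $x\mapsto\langle G,x\rangle$, bounds the last term from below by $\E[\langle G,B_a\rangle-\frac a2\|G\|^2]$.
\end{proof}

\subsection{The scalar filtering problem}
Let $\widehat\varphi_n$ be the Fourier coefficients of $\varphi$ and put $\kappa(x)=\sum_n|\widehat\varphi_n|^2\exp(-2\pi^2n^2x)$. This function is bounded and Lipschitz on $[0,\infty)$. If $\theta_0$ is uniform on $[0,1)$ and $(N,N')$ is an independent centered Gaussian pair, then
\begin{equation}\label{eq:kappa}
 \E\,\varphi(\theta_0+N)\varphi(\theta_0+N')=\kappa(\Var(N-N')).
\end{equation}
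Define
\[
 K(s,t)=\kappa(v(|t-s|)),\qquad\text{where}\quad v''=2\kappa(v),\quad v(0)=0,\quad v'(0)=1 .
\]
Equivalently,
\begin{equation}\label{eq:K}
 K(s,t)=\kappa\Big(t-s+\iint_{[s,t]^2}K\Big),\qquad s\le t .
\end{equation}
The Picard iterates of \eqref{eq:K}, started from zero, are covariance kernels by \eqref{eq:kappa}. Therefore $K\ge0$.

Fix $T>0$ and let $H=L^2(0,T+1)$. The extra unit of time leaves room for translations. Let $e$ and $r$ be trace class operators on $H$ with $0\le e\le K$ and $0\le r\le\mathrm{Id}$, where $r$ is supported in $[0,T]^2$. Take independent variables
\[
 \theta_0\sim\mathrm{Unif}[0,1),\qquad \omega\sim\mathcal N(0,K-e),\qquad \eta\sim\mathcal N(0,e),\qquad Z\sim\mathcal N(0,r),
\]
and independent scalar Brownian motions $\beta,\nu$. The scalar state and its observations are
\begin{equation}\label{eq:scalar}
 \theta_t=\theta_0+\int_0^t(\omega_s+\eta_s)\dd s+\beta_t,\qquad
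 y_t=\int_0^th(\theta_s)\dd s+\nu_t,\qquad R=r\varphi(\theta)+Z .
\end{equation}
The available information is $\G=\sigma(\theta_0,\omega,R,y_{[0,T]})$. One should think of $\omega$ as the known part of the input to a coordinate, and of $R$ as what the other coordinates reveal about its output. The law of $\theta$ does not depend on $(e,r)$, and $\E\varphi(\theta_s)\varphi(\theta_t)=K(s,t)$. Define operators $\cE(e,r)$ and $\cP(e,r)$ by
\[
 \langle\cE f,f\rangle=\E\Var\big(\langle\varphi(\theta),f\rangle\mid\G\big),\qquad
 \langle\cP f,f\rangle=\E\Big(\E\Big[\int f\dd\beta\Bigm|\G\Big]\Big)^2,\qquad f\in H .
\]

\begin{lemma}\label{lem:fix}
For every such pair $(e,r)$ there is a $\G$-measurable process $g$ with
\begin{equation}\label{eq:g}
 \E\Big[\int f\dd\beta\Bigm|\G\Big]=\langle g,f\rangle,\qquad
 \E|g_s-g_t|^2\le C|s-t|,\qquad g_t=0\ \text{ for }t\ge T,
\end{equation}
where $C$ depends only on $\varphi$ and $h$. The iteration
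\begin{equation}\label{eq:iter}
 (e_0,r_0)=(K,0),\qquad (e_{l+1},r_{l+1})=\big(\cE(e_l,r_l),\cP(e_l,r_l)\big)
\end{equation}
is well defined and converges in trace norm to a fixed point $(e_*,r_*)$.
\end{lemma}

We write $\G_*$ for the information at this fixed point and define
\[
 m(T)=\E\Var\big(h(\theta_T)\mid\G_*\big).
\]
The next identity is the central step. Its left side decreases when more information is available, while its right side increases.

\begin{proposition}[Conservation law]\label{prop:cons}
At every fixed point of \eqref{eq:iter},
\[
 \E\Var\big(h(\theta_T)\mid\G\big)=\E g_0^2 .
\]
\end{proposition}

\subsection{Networks and their optimality}
A \emph{network with horizon $T$} is a finite list of vectors in $\R^d$. The list starts with $(1,\dots,1)$, $S_0$ and the values of $Y$ on a grid $\{jT2^{-n}:1\le j\le2^n\}$. Every further vector is either a linear combination of earlier vectors, or one of
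\[
 \tanh(z),\qquad Az,\qquad A^{\top}z,
\]
with $z$ an earlier vector. The last vector is the output. The grid, the instructions and the coefficients do not depend on $d$ or $A$. A network is therefore evaluated in $O(d^2)$ operations.

\begin{proposition}\label{prop:net}
Let $X\in L^2(\G_*)$, $0<a\le T$ and $\delta>0$. There is a network with horizon $T$ and output $z$ such that
\[
 \tfrac1d\E\|z\|^2,\qquad \tfrac1d\E\|h(S_T)-z\|^2,\qquad \tfrac1d\E\langle z,B_a\rangle
\]
converge as $d\to\infty$, with limits within $\delta$ of $\E X^2$, $\E(h(\theta_T)-X)^2$ and $\E X\beta_a$, respectively.
\end{proposition}

Networks also define a sampler. Let $a=T/N$ and $t_k=ka$, and for $k=0,\dots,N-1$ take a network with horizon $T-t_k$. Let $G_k(x)$ be its output for the initial state $x-\lfloor x\rfloor$ and the observation path $t\mapsto Y_{t_k+t}-Y_{t_k}-c\lfloor x\rfloor t$. With a new Brownian motion $\widehat B$, set
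\begin{equation}\label{eq:sampler}
 \widehat S_0=S_0,\qquad
 \mathrm d\widehat S_t=\big(A\varphi(\widehat S_{t_k})+G_k(\widehat S_{t_k})\big)\dd t+\mathrm d\widehat B_t,\quad t\in[t_k,t_{k+1}].
\end{equation}
Let $\Pi$ and $\widehat\Pi$ be the conditional laws of $S_{[0,T]}$ and $\widehat S_{[0,T]}$ given $\Y_T$.

\begin{theorem}\label{thm:main}
For all $T>0$ and $\varepsilon>0$ the following hold.
\begin{enumerate}[(a)]
\item The optimal error converges: $\lim_{d\to\infty}m_d(T)=m(T)$.
\item There is a network whose output $z$ satisfies
\[
 \limsup_{d\to\infty}\frac1d\,\E\big\|z-\E[h(S_T)\mid\Y_T]\big\|^2\le\varepsilon .
\]
\item There are an integer $N$ and networks in \eqref{eq:sampler} such that
\[
 \limsup_{d\to\infty}\frac1d\,\E\KL(\Pi\,\|\,\widehat\Pi)\le\varepsilon .
\]
\end{enumerate}
\end{theorem}

By data processing, (c) also holds for the marginals at time $T$. In the negative log-likelihood metric of \cite{BALR}, the conditional density of $\widehat S_T$ is thus asymptotically within $\varepsilon$ per coordinate of the exact filtering density.

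\begin{proof}
Proposition~\ref{prop:net} with $X=\E[h(\theta_T)\mid\G_*]$ gives a network with
\begin{equation}\label{eq:upper}
 \limsup_{d\to\infty}m_d(T)\le\lim_{d\to\infty}\tfrac1d\E\|h(S_T)-z\|^2\le m(T)+\varepsilon .
\end{equation}
Next let $a\le\min(T,1)$. At $(e_*,r_*)$ we have $\E g_0^2=m(T)$ by Proposition~\ref{prop:cons}, and so \eqref{eq:g} gives
\[
 \E g_0\beta_a=\int_0^a\E g_0g_s\dd s\ge a\big(m(T)-C\sqrt a\big).
\]
Proposition~\ref{prop:net} with $X=g_0$ and $\delta=a^{3/2}$ yields a network whose output $G$ satisfies
\begin{equation}\label{eq:lower}
 \lim_{d\to\infty}\frac1d\,\E\Big[\frac2a\langle G,B_a\rangle-\|G\|^2\Big]\ge m(T)-C\sqrt a,
 \qquad \lim_{d\to\infty}\frac1d\,\E\|G\|^2\le C .
\end{equation}
Here $C$ is uniform over bounded sets of horizons. Lemma~\ref{lem:dual} gives $\liminf_dm_d(T)\ge m(T)-C\sqrt a$. Letting $a$ and $\varepsilon$ tend to zero proves (a). Part (b) follows from (a) and \eqref{eq:upper} by orthogonality.

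For (c), use for each horizon $T-t_k$ the network from \eqref{eq:lower}. Write $G_k=G_k(S_{t_k})$ and $D_t=A(\varphi(S_{t_k})-\varphi(S_t))$ for $t\in[t_k,t_{k+1})$. For fixed data, Girsanov's theorem gives the density of $\widehat\Pi$ with respect to the law of $S$ given $(A,S_0)$. Its logarithm, evaluated at $S$, is
\[
 L=\sum_{k=0}^{N-1}\Big(\langle G_k,B_{t_{k+1}}-B_{t_k}\rangle-\frac12\int_{t_k}^{t_{k+1}}\|G_k+D_t\|^2\dd t\Big)+\int_0^T\langle D_t,\mathrm dB_t\rangle .
\]
Hence $\E\KL(\Pi\|\widehat\Pi)=I_d(T)-\E L$. The last integral has mean zero, and $\E\|D_t\|^2\le Cad$. By \eqref{eq:stat}, \eqref{eq:lower} and the monotonicity of $m$, which follows from (a),
\[
 \liminf_{d\to\infty}\frac{\E L}d\ge\frac a2\sum_{k=0}^{N-1}m(T-t_k)-C\sqrt a\ge\frac12\int_0^Tm(t)\dd t-C\sqrt a .
\]
By \eqref{eq:duncan}, (a) and bounded convergence, $I_d(T)/d\to\frac12\int_0^Tm$. It remains to take $N$ large.
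\end{proof}

The scalar problem also determines the steady state error, and this error does not depend on knowing $S_0$. Let $m_d^\circ(t)\ge m_d(t)$ be the optimal error when $S_0$ is removed from $\Y_t$.

\begin{corollary}\label{cor:long}
The limit $m_d(\infty)=\lim_{t\to\infty}m_d(t)$ is bounded uniformly in $d$. With $C$ independent of $d$ and $T$,
\[
 0\le m_d(\infty)-m_d(T)\le\frac CT,\qquad \int_0^\infty\big(m_d^\circ(t)-m_d(t)\big)\dd t\le C .
\]
Consequently $\lim_{d\to\infty}m_d(\infty)=\lim_{T\to\infty}m(T)$.
\end{corollary}

\section{Optimality proofs}\label{sec:proofs}

\subsection{Preliminaries}
To translate the scalar problem in time, we embed it in a larger family. The parameters are $(e,r,b,w)$, where $r$ may now have any support and $b,w\colon[0,T+1]\to[0,1]$ are step functions. With a further independent Brownian motion $\beta^\circ$, let $\theta=\alpha+\zeta$, where
\[
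 \alpha_t=\theta_0+\int_0^t\omega\dd s+\int_0^t\sqrt{1-b}\dd\beta^\circ,\qquad
 \zeta_t=\int_0^t\eta\dd s+\int_0^t\sqrt b\dd\beta .
\]
The observations are $\mathrm dy=\sqrt w\,h(\theta)\dd t+\mathrm d\nu$ and $R=r\varphi(\theta)+Z$, and $\G=\sigma(\alpha,y,R)$. The law of $\theta$ still does not depend on the parameters. For $b=1$ and $w=1_{[0,T]}$ we recover \eqref{eq:scalar}, apart from independent noise after time $T$.

With respect to the law of $(\nu,Z)$, the log-likelihood of the observations is
\[
 \ell(\theta)=\int\sqrt w\,h(\theta)\dd y-\frac12\int w\,h(\theta)^2\dd t+\langle R,\varphi(\theta)\rangle-\frac12\langle\varphi(\theta),r\varphi(\theta)\rangle .
\]
Its derivative in the direction $1_{[s,T+1]}$ is
\[
 \Gamma_s=\int_s^{T+1}\sqrt{w_t}\,h'(\theta_t)\dd\nu_t+\int_s^{T+1}\varphi'(\theta_t)Z_t\dd t .
\]
Given $\theta$, the increment $\Gamma_s-\Gamma_t$ is centered Gaussian with variance at most $(\|h'\|_\infty^2+\|\varphi'\|_\infty^2)|s-t|$, because $r\le\mathrm{Id}$. We define
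\begin{gather*}
 g_s=\E[\Gamma_s\mid\G],\qquad \cP(s,t)=\E g_sg_t,\qquad \cE(s,t)=\E\Cov(\varphi(\theta_s),\varphi(\theta_t)\mid\G),\\
 M(t)=\E\Var(h(\theta_t)\mid\G),\qquad \cI=I(\theta;y,R\mid\alpha).
\end{gather*}
The proof of Lemma~\ref{lem:fix} shows that this $\cP$ extends the earlier one. The functions $\cP$, $\cE$ and $M$ are bounded and equicontinuous, uniformly in the parameters, and $0\le\cE\le K$.

\begin{lemma}\label{lem:cont}
If $e$ and $r$ converge in trace norm and $b$ and $w$ converge in $L^1$, then $\cP$, $\cE$ and $M$ converge uniformly, and $\cI$ converges, to their values at the limit.
\end{lemma}

\begin{proof}
Let $\tilde\zeta$ be an independent copy of $\zeta$, let $\tilde\E$ integrate over $\tilde\zeta$, and put $\tilde\theta=\alpha+\tilde\zeta$. With $\delta h=h(\tilde\theta)-h(\theta)$ and $\delta\varphi=\varphi(\tilde\theta)-\varphi(\theta)$, define $\Lambda$ by
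\[
 \log\Lambda=\ell(\tilde\theta)-\ell(\theta)=\int\sqrt w\,\delta h\dd\nu-\frac12\int w\,(\delta h)^2\dd t+\langle Z,\delta\varphi\rangle-\frac12\langle\delta\varphi,r\,\delta\varphi\rangle .
\]
Each $X\in\{\varphi(\theta_t),h(\theta_t),\Gamma_t\}$ is a function of $(\theta,y,R)$. Let $\tilde X$ be the same function of $(\tilde\theta,y,R)$. Bayes' formula gives
\[
 \E[X\mid\G]=\frac{\tilde\E[\tilde X\Lambda]}{\tilde\E\Lambda},\qquad \cI=-\E\log\tilde\E\Lambda,\qquad \E\Lambda=1,\qquad \E[\tilde X^2\Lambda]=\E X^2 .
\]
Couple the Gaussian variables so that they converge in mean square. Then $\Lambda$ and $\tilde X$ converge in probability. By Scheff\'e's lemma $\Lambda$ converges in $L^1$, and by the Cauchy--Schwarz inequality $\tilde X\Lambda$ is uniformly integrable. Thus $\E[X\mid\G]$ converges in probability. It converges in $L^2$ because $X$ is bounded in $L^4$. Equicontinuity upgrades the resulting pointwise convergence of $\cP,\cE,M$ to uniform convergence. Finally, the inequalities $\tilde\E\log\Lambda\le\log\tilde\E\Lambda\le2(\tilde\E\Lambda)^{1/2}$ bound $\log\tilde\E\Lambda$ in $L^2$, so $\cI$ converges.
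\end{proof}

\begin{lemma}\label{lem:der}
Let the parameters depend affinely on $u\in[0,1]$, with derivatives $(\dot e,\dot r,\dot b,\dot w)$. Then
\[
 \cI_1-\cI_0=\frac12\int_0^1\Big(\langle\cP_u,\dot e\rangle+\langle\cE_u,\dot r\rangle+\int\dot b(t)\,\cP_u(t,t)\dd t+\int\dot w(t)\,M_u(t)\dd t\Big)\dd u .
\]
\end{lemma}

\begin{proof}
First replace $\theta$ in the observations by its step approximation on a grid $(s_j)$. The problem is then finite dimensional. The observations are Gaussian channels for the vectors $(\varphi(\theta_{s_j}))_j$ and $(h(\theta_{s_j}))_j$, with signal-to-noise matrices that are linear in $r$ and $w$. The gradient of the mutual information with respect to such a matrix is half the expected posterior covariance \cite{PV}. This gives the terms with $\dot r$ and $\dot w$.

Now hold $r$ and $w$ fixed. The covariance $\Sigma$ of $(\zeta_{s_j})_j$ has derivative
\[
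 \dot\Sigma_{jk}=\langle(\dot e+\dot b)1_{[0,s_j]},1_{[0,s_k]}\rangle,
\]
where $\dot b$ acts by multiplication. The covariance of the Gaussian vector $(\alpha_{s_j}-\theta_0)_j$ has derivative $-\dot\Sigma$. Let $q(\alpha)=\tilde\E\exp\ell(\alpha+\tilde\zeta)$ be the density of the observations given $\alpha$. Then $\cI=\mathrm{const}-\E\int q\log q$, where the integral is over the reference law of the observations. The heat equations for $q$ and for the law of $\alpha$ give
\[
 \frac{\mathrm d\cI}{\mathrm du}
 =\frac12\,\E\int\big\langle\dot\Sigma,\ \nabla^2(q\log q)-(1+\log q)\nabla^2q\big\rangle
 =\frac12\,\E\langle\dot\Sigma\,\nabla\log q,\nabla\log q\rangle .
\]
Since $\partial_j\log q=\E[\partial_j\ell\mid\G]$, the function $\sum_j1_{[0,s_j]}\partial_j\log q$ is the discretized version of $g$. This gives the terms with $\dot e$ and $\dot b$.

Integrate in $u$ and refine the grid. The proof of Lemma~\ref{lem:cont} applies to this limit as well. It gives convergence of $\cI$ and bounded pointwise convergence of $\cP$, $\cE$ and $M$, which suffices.
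\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fix}]
Let $b=1$ and $w=1_{[0,T]}$. Take $f\in H$, put $F_t=\int_0^tf$, and let $X$ be bounded and $\G$-measurable. Under the reference measure, $(y,R)$ is independent of $(\theta_0,\omega,\eta,\beta)$. The Cameron--Martin formula for $\beta$ under that measure gives
\[
 \E\big[X\exp(\ell(\theta+\epsilon F)-\ell(\theta))\big]=\E\Big[X\exp\Big(\epsilon\int f\dd\beta-\frac{\epsilon^2}2\|f\|^2\Big)\Big].
\]
We may differentiate at $\epsilon=0$, because the derivatives of $h$ and $\varphi$ are bounded. This yields $\E X\langle\Gamma,f\rangle=\E X\int f\dd\beta$. Hence \eqref{eq:g} holds, and the two definitions of $\cP$ agree. Moreover, $0\le\cP\le\mathrm{Id}$, the kernel of $\cP$ is supported in $[0,T]^2$, and its trace is at most $CT^2$. So \eqref{eq:iter} is well defined.

Suppose that $e'\le e$ and $r'\ge r$. Split $\eta$ into independent parts $\eta'\sim\mathcal N(0,e')$ and $\omega''\sim\mathcal N(0,e-e')$. Reveal $\omega''$ and a new observation $R''=(r'-r)\varphi(\theta)+Z''$, with independent $Z''\sim\mathcal N(0,r'-r)$. By Bayes' formula, the posterior of $(\theta,\beta)$ then depends on the data only through $(\theta_0,\omega+\omega'',R+R'',y)$. These are the data of the problem with parameters $(e',r')$. Therefore $\cE(e',r')\le\cE(e,r)$ and $\cP(e',r')\ge\cP(e,r)$.

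By induction, $e_l$ decreases and $r_l$ increases. Their traces are bounded, so they converge in trace norm. The limit is a fixed point by Lemma~\ref{lem:cont}.
\end{proof}

\subsection{The conservation law}
For a kernel $k$ on $[0,T+1]^2$ and $0<a<1$, let $k^a(s,t)=k(s-a,t-a)$ if $s,t\ge a$, and $k^a(s,t)=0$ otherwise. This operation preserves positivity and does not increase the operator norm. For trace class $k$ we have $k^a\to k$ in trace norm as $a\to0$.

We use the following \emph{translation invariance}. Suppose that $0\le e\le K$ and $e^a\le K$, and consider the parameters $e^a$ and $b=1_{(a,T+1]}$. Then $\zeta=0$ on $[0,a]$. The fractional part of $\alpha_a$ is uniform and independent of $\zeta$ and of the increments of $\alpha$. Since $K$ is stationary, the pair
\[
 (\alpha_{a+t}-\lfloor\alpha_a\rfloor,\ \zeta_{a+t}),\qquad 0\le t\le T+1-a,
\]
has the law of $(\alpha_t,\zeta_t)$ for the parameters $e$ and $b=1$.

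\begin{lemma}\label{lem:adm}
If $(e,r)$ is a fixed point, then $e^a\le K$.
\end{lemma}

\begin{proof}
For $0\le k\le K$, let $\mathcal F(k)$ be the expected covariance of $\varphi(\theta)$ given $\alpha$ alone, for the parameters $e=k$ and $b=1$. The map $\mathcal F$ is order preserving, takes values between $0$ and $K$, and satisfies $\cE(k,r)\le\mathcal F(k)$. Hence $e\le\mathcal F^n(e)$ for all $n$. Applying \eqref{eq:kappa} to $\theta_s$ and $\tilde\theta_t$ gives
\[
 \mathcal F(k)(s,t)=K(s,t)-\kappa\Big(v(|t-s|)+2\min(s,t)+2\int_0^s\!\!\int_0^tk\Big).
\]
Thus $|\mathcal F(k)-\mathcal F(k')|(s,t)\le C\int_0^s\int_0^t|k-k'|$. Iteration shows that $\mathcal F^n(e)-\mathcal F^n(0)\to0$ uniformly.

It is therefore enough to prove $\mathcal F^n(0)^a\le K$, and we use induction. Suppose that $k^a\le K$. By translation invariance, $\mathcal F(k)^a$ is the expected covariance of $\varphi(\theta)$ given $\alpha$ for the parameters $k^a$ and $b=1_{(a,T+1]}$. It is consequently bounded by $K$.
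\end{proof}

\begin{lemma}\label{lem:reg}
If $0\le k\le K$, then $k(s+a,t+a)-k(s,t)$ has norm at most $Ca$ in $L^2([0,T+1-a]^2)$. If $(e,r)$ is a fixed point, then $\|e^a-e\|\le Ca$.
\end{lemma}

\begin{proof}
Define $\Delta\colon H\to L^2(0,T+1-a)$ by $\Delta f(s)=f(s+a)-f(s)$. For $f\in L^2(0,T+1-a)$, extended by zero,
\[
 \langle\Delta\varphi(\theta),f\rangle=\int_0^{T+1}\Big(\int_{t-a}^tf\Big)\dd\varphi(\theta_t).
\]
The integrand has $L^2$ norm at most $a\|f\|$, and $\varphi(\theta)$ is an It\^o process whose coefficients are bounded in mean square. Hence $\Delta k\Delta^*\le\Delta K\Delta^*\le Ca^2\,\mathrm{Id}$. It follows that $\|\Delta k\|\le\|\Delta k^{1/2}\|_{\rm op}\|k^{1/2}\|\le Ca$. Using this in each of the two variables proves the first assertion.

This also bounds $e^a-e$ on $[a,T+1]^2$. Since $\theta_0$ is known, $e(s,s)\le\E|\varphi(\theta_s)-\varphi(\theta_0)|^2\le Cs$. Therefore $|e(s,t)|^2\le C\min(s,t)$, and the strips where $\min(s,t)<a$ contribute at most $Ca^2$ to $\|e^a-e\|^2$.
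\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cons}]
Let $(e,r)$ be a fixed point. By Lemma~\ref{lem:adm} we may interpolate affinely from
\[
 (e,\ r,\ 1,\ 1_{[0,T]})\qquad\text{to}\qquad(e^a,\ r^a,\ 1_{(a,T+1]},\ 1_{[0,T+a]}).
\]
At the second endpoint the state is known on $[0,a]$. After time $a$ the problem is a translate of the first one, except that $h(\theta)$ is changed by the known constant $c\lfloor\alpha_a\rfloor$. Thus $\cI_1=\cI_0$, and Lemma~\ref{lem:der} gives
\begin{equation}\label{eq:balance}
 \int_0^1\Big(\int_0^a\cP_u(t,t)\dd t-\int_T^{T+a}M_u(t)\dd t\Big)\dd u
 =\int_0^1\big(\langle\cP_u,e^a-e\rangle+\langle\cE_u,r^a-r\rangle\big)\dd u .
\end{equation}
Let $a\to0$. By Lemma~\ref{lem:cont} and the fixed point equations, $\cP_u\to r$, $\cE_u\to e$ and $M_u\to M_0$, uniformly in $u$ and in the time variables. The left side of \eqref{eq:balance} is therefore
\[
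 a\big(\E g_0^2-M_0(T)\big)+o(a).
\]

We show that the right side is $o(a)$. Since $r$ is supported in $[0,T]^2$,
\[
 \langle r^a,e^a-e\rangle+\langle e,r^a-r\rangle=\langle e^a,r^a\rangle-\langle e,r\rangle=0 .
\]
Subtracting this expression, we write the integrand as
\[
 \langle\cP_u-r^a,e^a-e\rangle+\langle D_u,r^a-r\rangle,\qquad D_u=\cE_u-e .
\]
The first term is $o(a)$ by Lemma~\ref{lem:reg}, because $\|\cP_u-r^a\|\to0$. For any kernel $k$ supported in $[0,T]^2$, the same lemma, applied to $\cE_u$ and to $e$, gives
\[
 |\langle D_u,k^a-k\rangle|=\Big|\iint\big(D_u(s+a,t+a)-D_u(s,t)\big)k(s,t)\dd s\dd t\Big|\le Ca\|k\| .
\]
Take $\rho\in C_c^\infty((0,T)^2)$ and $k=r-\rho$. Since $\|\rho^a-\rho\|=O(a)$ and $\|D_u\|\to0$,
\[
 |\langle D_u,r^a-r\rangle|\le Ca\|r-\rho\|+o(a),
\]
uniformly in $u$. As $\|r-\rho\|$ can be made arbitrarily small, the second term is also $o(a)$. Dividing \eqref{eq:balance} by $a$ gives $\E g_0^2=M_0(T)$.
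\end{proof}

\subsection{Realization by networks}
We use the master theorem for tensor programs. The description of the limit is from \cite[Theorem 2.10]{Yang}. Universality and convergence in mean are from \cite{GY}.

Let $W=J/\sqrt d$, with the diagonal included. A \emph{program} starts from finitely many independent standard Gaussian vectors, independent of $W$. It appends finitely many further vectors. Each is obtained either by multiplying an earlier vector by $W$ or $W^\top$, or by applying coordinatewise to earlier vectors a smooth function whose derivatives grow at most polynomially. To every vector $x$ one assigns a scalar random variable $\bar x$. Initial vectors correspond to independent standard Gaussians, functions are applied to the corresponding scalars, and
\begin{equation}\label{eq:tp}
 \overline{Wx}=\xi_x+\sum_{x'}\E\Big[\frac{\partial\bar x}{\partial\xi^*_{x'}}\Big]\bar x',\qquad
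 \overline{W^\top x}=\xi^*_x+\sum_{x'}\E\Big[\frac{\partial\bar x}{\partial\xi_{x'}}\Big]\bar x'.
\end{equation}
The sums run over the vectors previously multiplied by $W^\top$ and by $W$, respectively, and the derivatives are taken in the recursive expression for $\bar x$. The families $(\xi_x)$ and $(\xi_x^*)$ are centered Gaussian with covariance $\E\bar x\bar x'$, and are independent of each other and of the initial variables. The theorem states that $\langle x,x'\rangle/d\to\E\bar x\bar x'$ in $L^1$ for all vectors $x,x'$ of the program.

We need a version in continuous time. Let $\xi\sim\mathcal N(0,K)$ be independent of $(\theta_0,\beta,\nu)$, and define $\theta$ and $y$ by \eqref{eq:scalar} with $\xi$ in place of $\omega+\eta$.

\begin{lemma}\label{lem:se}
To the vectors $z$ of a network one can assign, successively, square integrable variables $\bar z$ with the following properties.
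\begin{enumerate}[(i)]
\item The inputs correspond to $1$, $\theta_0$ and $y_t$. The assignment commutes with linear combinations and with $\tanh$.
\item Up to linear combinations of earlier variables $\bar z'$,
\[
 \overline{Az}=\xi_z,\qquad \overline{A^\top z}=\xi_z^*+\langle\varphi(\theta),p_z\rangle,
\]
where $p_z\in H$ is defined by $\langle p_z,f\rangle=\E[\bar z\int f\dd\beta]$. The families $(\xi,(\xi_z))$ and $(\xi_z^*)$ are centered Gaussian, and are independent of each other and of $(\theta_0,\beta,\nu)$. Their covariances are
\[
 \E\xi_z\xi_{z'}=\E\bar z\bar z',\qquad \E\xi^*_z\xi^*_{z'}=\E\bar z\bar z',\qquad \E\xi_z\xi(t)=\E\bar z\varphi(\theta_t).
\]
\item Let $h(S_t)$ and $B_t$, $t\le T$, correspond to $h(\theta_t)$ and $\beta_t$. If $x$ and $x'$ are among these vectors or the vectors of the network, then $\E\langle x,x'\rangle/d\to\E\bar x\bar x'$.
\end{enumerate}
\end{lemma}

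\begin{proof}
Replace $A$ by $W$, and replace \eqref{eq:model} by its Euler--Maruyama approximation with step $\tau=T2^{-n'}$, run past time $T+1$. We have $\|A-W\|_{\rm op}\to0$ in every $L^p$. The Lipschitz constant of the drift is at most $C\|A\|_{\rm op}$, and that of the network is polynomial in $\|A\|_{\rm op}$. Gronwall's inequality, conditionally on $J$, and the exponential moments of $\|A\|_{\rm op}$ give
\begin{equation}\label{eq:euler}
 \limsup_{d\to\infty}\tfrac1d\E\|x-x^\tau\|^2\le C\tau
\end{equation}
for each vector $x$ in (iii) and its approximation $x^\tau$.

The Euler scheme followed by the network is a program, since $S_0$ is the image of a Gaussian vector under the normal distribution function. The scheme does not use $W^\top$. Its scalar counterpart is therefore
\[
 \theta^\tau_{j+1}=\theta^\tau_j+\tau\xi_j+\Delta\beta_j,\qquad \E\xi_j\xi_k=\E\varphi(\theta_j^\tau)\varphi(\theta_k^\tau).
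\]
By \eqref{eq:kappa}, this covariance solves the Riemann sum version of \eqref{eq:K}. It converges uniformly to $K$ by the discrete Gronwall inequality.

A network variable $\bar z$ depends on $\xi_j$ and $\Delta\beta_j$ only through $\tau\xi_j+\Delta\beta_j$. Gaussian integration by parts gives
\[
 \E\frac{\partial\bar z}{\partial\xi_j}=\tau\,\E\frac{\partial\bar z}{\partial\Delta\beta_j}=\E[\bar z\,\Delta\beta_j].
\]
The terms of \eqref{eq:tp} that come from the Euler scheme thus add up to $\sum_j\varphi(\theta_j^\tau)\E[\bar z\Delta\beta_j]=\langle\varphi(\theta^\tau),p_z\rangle$, where $\theta^\tau$ is the step interpolation. The other terms are multiples of earlier network variables. This proves the discrete versions of (i)--(iii).

We let $\tau\to0$ by induction along the network. Suppose that the Gaussian variables introduced so far are coupled to converge in mean square, and that the coefficients and functions $p_z$ introduced so far converge. Then the variables $\bar z$ converge in mean square. Their derivatives with respect to $\xi_{z'}$ and $\xi^*_{z'}$, for network vectors $z'$, are uniformly bounded and converge in probability. So the next coefficients in \eqref{eq:tp} converge, and the next $p_z$ converges in $H$ by Bessel's inequality. The covariance kernel of the enlarged Gaussian family converges uniformly, and hence in trace norm. This provides the next coupling. The limits satisfy (i) and (ii), and \eqref{eq:euler} gives (iii).
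\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Write $\Xi=(\theta_0,\xi,\beta,\nu)$, where $\xi=\omega+\eta$ in the scalar problem. The law of $\Xi$ is the same for all networks and all parameters. Call $(e,r)$ \emph{attainable} if, for all $f_1,\dots,f_n\in H$, there is a sequence of networks containing vectors $x_j,x_j'$ such that
\[
 \big(\Xi,(\bar x_j)_j,(\bar x_j')_j\big)\longrightarrow\big(\Xi,(\langle\omega,f_j\rangle)_j,(\langle R,f_j\rangle)_j\big)\quad\text{in law}.
\]
The pair $(K,0)$ is attainable, since $\omega=R=0$. By a diagonal argument, trace norm limits of attainable pairs are attainable.

Let $(e,r)$ be attainable and $X_1,\dots,X_n\in L^2(\G)$. We claim that there is a sequence of networks containing vectors $z_j$ with
\begin{equation}\label{eq:mom}
 \E\bar z_j\bar z_k\to\E X_jX_k,\qquad \E\bar z_jF\to\E X_jF\quad\text{for every }F\in L^2(\sigma(\Xi)).
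\end{equation}
The $\sigma$-algebra $\G$ is generated by $\theta_0$, the values of $y$ on the dyadic grids, and countably many coordinates of $\omega$ and $R$. By martingale convergence, functions of finitely many generators are dense in $L^2(\G)$. By \cite{Hornik}, $\tanh$ networks with one hidden layer are dense in $L^2$ of every finite measure on a Euclidean space.

Suppose first that the $X_j$ are such $\tanh$ networks of the generators. Apply them to $S_0$, to the values of $Y$, and to the vectors provided by attainability. Since they are bounded and continuous, \eqref{eq:mom} holds for bounded continuous $F$. It then holds for all $F$ by density, because the law of $\Xi$ is fixed. A diagonal argument proves the claim for general $X_j$.

Next we show that $(e^+,r^+)=(\cE(e,r),\cP(e,r))$ is attainable. Apply \eqref{eq:mom} to
\[
 X_j=\E[\langle\varphi(\theta),f_j\rangle\mid\G],\qquad X_j'=\E\Big[\int f_j\dd\beta\Bigm|\G\Big],
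\]
and call the resulting vectors $z_j$ and $z_j'$. Append $Az_j$ and $A^\top z_j'$, and subtract the linear combinations mentioned in Lemma~\ref{lem:se}(ii). This gives vectors $x_j,x_j'$ with
\[
 \bar x_j=\xi_{z_j},\qquad \bar x_j'=\xi^*_{z_j'}+\langle\varphi(\theta),p_{z_j'}\rangle .
\]
By \eqref{eq:mom} and the definitions of $\cE$ and $\cP$,
\begin{align*}
 \E\xi_{z_j}\xi_{z_k}&\to\langle(K-e^+)f_j,f_k\rangle,& \E\xi_{z_j}\xi(t)&\to\big((K-e^+)f_j\big)(t),\\
 \E\xi^*_{z_j'}\xi^*_{z_k'}&\to\langle r^+f_j,f_k\rangle,& p_{z_j'}&\to r^+f_j\quad\text{weakly in }H .
\end{align*}
In view of the independence in Lemma~\ref{lem:se}(ii), the limiting law is that of $\Xi$, $\langle\omega,f_j\rangle$ and $\langle R,f_j\rangle$ for the parameters $(e^+,r^+)$.

Thus every iterate of \eqref{eq:iter} is attainable, and so is $(e_*,r_*)$. The proposition follows from \eqref{eq:mom} with $F=h(\theta_T)$ and $F=\beta_a$, together with Lemma~\ref{lem:se}(iii).
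\end{proof}

\subsection{Long horizons}
\begin{proof}[Proof of Corollary~\ref{cor:long}]
The estimator $Y_t-Y_{t-1}$ shows that $m_d(t)\le C$ for $t\ge1$. By monotonicity the bound holds for all $t$.

Let $Q_x$ be the law of $Y$ given $A$ and $S_0=x$. If $S$ starts at $x$, then $S_t+(1-t)_+(x'-x)$ starts at $x'$ and equals $S_t$ for $t\ge1$. Girsanov's theorem for $(B,V)$ on $[0,1]$ gives
\[
 \KL(Q_x\|Q_{x'})\le C\big(d\|A\|_{\rm op}^2+\|x-x'\|^2\big).
\]
If $c=0$, we may reduce $x-x'$ modulo $\mathbb Z^d$. If $c\ne0$, then $h(x)-cx$ is bounded. In both cases $\|x-x'\|^2$ may be replaced by $C(d+\|h(x)-h(x')\|^2)$.

Draw $x$ and $x'$ independently from the law of $S_s$ given $\Y_s$. Duncan's formula, \eqref{eq:stat} and the convexity of relative entropy give
\[
 \frac d2\int_0^T\big(m_d(s+t)-m_d(t)\big)\dd t=I(S_s;Y_{[s,s+T]}\mid\Y_s)\le\E\KL(Q_x\|Q_{x'})\le Cd\,(1+m_d(s)).
\]
Letting $s\to\infty$ and using monotonicity yields $T(m_d(\infty)-m_d(T))\le C$. With $x$ and $x'$ drawn from the initial law, the same argument gives
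\[
 \frac d2\int_0^T(m_d^\circ-m_d)\dd t=I(S_0;Y_{[0,T]}\mid A)\le Cd .
\]
The last assertion follows from the first bound and Theorem~\ref{thm:main}(a).
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Offline construction and imperfect data}
Each $\tanh$ layer in the construction is a mean square approximation of a conditional expectation in the scalar problem \eqref{eq:scalar}. As in \cite{BALR}, the filter is thus assembled from a sequence of regressions that do not involve the actual data. Here these regressions involve neither $d$ nor the realization of $A$.

The network in Theorem~\ref{thm:main}(b) reads $Y$ only on a fixed grid, and its Lipschitz constant is polynomial in $\|A\|_{\rm op}$. Suppose that only these discrete measurements are available, and that $S_0$ is observed with independent Gaussian errors of variance $\delta^2$ in each coordinate. The error of the network then grows by at most $C\delta$ for $\delta\le1$, whereas the optimal error cannot decrease. Hence the network remains asymptotically within $2\varepsilon$ of optimal for some $\delta>0$ that does not depend on $d$.

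\subsection{Limitations}
Theorem~\ref{thm:main} does not bound the size of the networks in terms of $\varepsilon$ and $T$, and we have not analyzed their training. The networks treat a given horizon and are not recursive. The errors are measured per coordinate, so part (c) does not imply convergence in total variation.

Stationarity is used in both Lemma~\ref{lem:dual} and Proposition~\ref{prop:cons}. It is the reason for the periodicity of $\varphi$, and the $\tanh$ example of \cite{BALR} is not covered. Finally, Corollary~\ref{cor:long} shows that knowing $S_0$ does not affect the long run optimal error. We do not know whether an efficient filter can reach that error without any initial information.

\end{document}
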